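# On the Sample Complexity of Margin Distribution Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin semi-variance is the mean squared shortfall of the margins below their average. Qian et al. [2022] proposed minimizing its ratio to the squared average margin, so as to optimize the margin distribution without penalizing large margins. We ask whether this objective keeps the basic guarantee of support vector machines: learning noise-free data with margin $\gamma$ from $\mathrm{poly}(1/\gamma)$ examples, whatever the dimension.

We prove that it does not, for any choice of kernel. With up to $e^{c/\gamma}$ examples, every classifier on the regularization path can be almost as bad as random guessing, and this exponent is optimal. More generally, if shortfalls are measured from $\tau$ times the average margin, the sample complexity is $e^{\Theta(\tau/\gamma)}$ up to polynomial factors. For $\gamma\le\tau\le1$, it is polynomial exactly when $\tau=O(\gamma\ln(1/\gamma))$.

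## 1 Introduction

A main attraction of support vector machines (SVMs) [Cortes and Vapnik, 1995] is their dimension-free guarantee. If unit vectors are linearly separable with margin $\gamma$, then $O(1/\gamma^2)$ examples suffice for small constant error. Sharp forms of this guarantee are now known [Larsen and Schalburg, 2025; Hanneke and Kontorovich, 2026].

Another line of work optimizes statistics of the whole margin distribution. Pelckmans et al. [2007] used the average margin, and Zhang and Zhou [2014] added the margin variance. Qian et al. [2022] noted that variance also restrains large margins, and based their MSVMAv approach on the one-sided semi-variance. Their objective is a squared hinge loss whose reference level is the classifier's own average margin. They bounded the generalization error in terms of this objective, but did not study when its minimizer is accurate.

Existing lower bounds do not settle that question. Average-margin maximization and least squares can fail on separable data when restricted to linear functions [van Rooyen et al., 2015; Long and Servedio, 2022], but a richer kernel might repair this. Lower bounds on approximating the labels [Klivans and Sherstov, 2010; Kamath et al., 2020] do not control the sign of the learned function.

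Two results come closer. Daniely et al. [2014] treated general kernels and convex losses for sample sizes $\exp(o(\gamma^{-2/7}))$. Their construction needs label noise, as it must, since it covers SVMs. Dagan and Feldman [2020] proved a noise-free bound of $\exp(\Omega(\gamma^{-\alpha}))$, for every $\alpha<2/5$, against non-adaptive statistical queries. Semi-variance minimization is adaptive, because the examples that it penalizes depend on the classifier.

We determine the cost of tying the reference level to the average margin:

- We show that, for every kernel, the MSVMAv objective needs $e^{\Omega(1/\gamma)}$ examples on noise-free data of large dimension. This holds for all regularization strengths at once, including interpolation.
- We extend the bound to $e^{\Omega(\tau/\gamma)}$ when the reference level is $\tau$ times the average margin.
- We match the exponent with a single kernel, which shows how far the reference level must be lowered to recover a polynomial guarantee.

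Section 2 fixes notation, Section 3 states the lower bound, Section 4 gives the matching upper bound, and Section 5 concludes. The two theorems are proved in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be the unit sphere of $\mathbb R^d$. A distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ is *$\gamma$-separable* if some unit vector $w$ has $y\langle w,x\rangle\ge\gamma$ almost surely. The sample $S_n=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $\mathcal D$, and the error of $h$ is $\mathcal E(h)=\Pr_{\mathcal D}[yh(x)\le0]$.

A *kernel* is a positive semidefinite (PSD) function $\kappa$ with $\kappa(x,x)\le1$. We assume no continuity or invariance. It is a *dot-product kernel* if $\kappa(x,x')=\sum_{j\ge0}k_j\langle x,x'\rangle^j$ with all $k_j\ge0$. On $\mathcal X$, this includes the linear, polynomial and Gaussian kernels.

As in Qian et al. [2022], classifiers have the form $h=\sum_jy_ja_j\kappa(x_j,\cdot)$ with $a\in\mathbb R^n$. Put $Q_{ij}=y_iy_j\kappa(x_i,x_j)$. The margins $M_i=y_ih(x_i)$ then satisfy $M=Qa$, and $\|h\|^2=a^\top Qa$. A bar denotes an average over the sample, so the empirical average margin is $\hat\theta_h=\overline M$. We write $(t)_+=\max(t,0)$ and $[m]=\{1,\dots,m\}$.

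## 3 Theoretical Analysis

We first define the objective, with a parameter for its reference level.

**Definition 1.** For $\tau\in(0,1]$ and $\hat\theta_h>0$, let
$$R_\tau(h)=\frac1n\sum_{i=1}^n\Big(1-\frac{M_i}{\tau\hat\theta_h}\Big)_+^2 .$$

Thus $R_1$ is the empirical semi-variance divided by $\hat\theta_h^2$. It is the objective in Eqn. (2) of Qian et al. [2022], with the empirical average margin. Their analysis regularizes by requiring an average margin of at least $\nu$, and we do the same.

**Definition 2.** For $\nu>0$, a classifier is *$(\tau,\nu)$-optimal* if it minimizes $R_\tau$ subject to $\|h\|=1$ and $\hat\theta_h\ge\nu$. Ties are broken in favor of the largest average margin.

When $\tau=1$ and $Q$ is nonsingular, decreasing $\nu$ leads from the average-margin maximizer to the interpolant of the labels. For $\tau=1$, our results also hold without the tie-breaking rule.

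**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there are $c,n_0>0$ with the following property. Let $0<\gamma\le\tau\le1$, $\zeta>0$ and*
$$n_0\tau^{-3}\le n\le e^{c\tau/\gamma},$$
*and let $d\ge d_0(\epsilon,\gamma,\tau,n,\zeta)$. For every kernel $\kappa$ there is a $\gamma$-separable distribution $\mathcal D$ such that, with probability at least $1-\epsilon$ over $S_n$, the following hold for all $\nu>0$ and all $(\tau,\nu)$-optimal $h$.*

*(a) For every threshold $t\in\mathbb R$,*
$$\Pr\nolimits_{\mathcal D}\big[y(h(x)-t)\le\zeta\big]\ge\tfrac12-\epsilon .$$

*(b) If the kernel has a bias term, meaning that $\kappa-\zeta$ is PSD, and $\nu\ge\zeta$, then $\mathcal E(h)\ge\frac12-\epsilon$.*

*For dot-product kernels, (a) holds with $\zeta=0$, and $d_0=O_\epsilon(n^2\ln n)$ suffices.*

The number $\zeta$ is a numerical resolution. It may be as small as we like, say $2^{-2^n}$, provided that it is fixed before the dimension. The kernel may depend on all the parameters, while $\nu$ and $t$ may be chosen with full knowledge of $S_n$ and $\mathcal D$. For general kernels, $d_0$ comes from a compactness argument and is not explicit.

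The failure arises because the objective is less one-sided than it looks. Large margins raise the average, and hence the level that all other examples must reach. A few correctly labeled examples far from the boundary therefore limit the slope of $h$ across it. The values of $h$ near the boundary are then governed by irrelevant coordinates.

Using an imbalanced pair near the boundary, together with a light component that controls a polynomial, is an idea of Daniely et al. [2014]. Their light component is label noise, and ours is correctly labeled. Instead of comparing objective values, we analyze the coefficients of the empirical minimizer, which lets us cover interpolation and arbitrary thresholds. We also replace their averaging over rotations by a Ramsey-type reduction. Appendix A gives the proof.

## 4 A Matching Kernel Approach

The upper bound follows the polynomial approximation method of Shalev-Shwartz et al. [2011] and Birnbaum and Shalev-Shwartz [2012], and uses their kernel.

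**Theorem 2.** *Let $\kappa(x,x')=1/(2-\langle x,x'\rangle)$, $\epsilon\in(0,1/2)$ and $0<\gamma\le\tau\le1$. Let $L$ be the least odd integer with $L\ge13\tau/(\epsilon\gamma)$, and put $\nu=18^{-L}\tau/2$. For every $d$ and every $\gamma$-separable $\mathcal D$, a $(\tau,\nu)$-optimal $h$ exists, and with probability at least $1-\delta$,*
$$\Pr\nolimits_{\mathcal D}\big[yh(x)\le\tau\nu/2\big]\le2\epsilon+\frac4{\tau\nu\sqrt n}+\sqrt{\frac{2\ln(1/\delta)}n}.$$

To combine the theorems, call $n$ *sufficient* if there is $\zeta>0$ with the following property. In every dimension, some kernel and some $\nu$ give, on every $\gamma$-separable distribution, an optimal $h$ with $\Pr_{\mathcal D}[yh(x)\le\zeta]\le1/4$ with probability at least $3/4$. Let $n^*(\gamma,\tau)$ be the least integer from which on every $n$ is sufficient.

**Corollary 1.** *There is an absolute constant $C$ such that, for $\gamma\le1/2$ and $\gamma\le\tau\le1$,*
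$$n^*(\gamma,\tau)=e^{\Theta(\tau/\gamma)}\quad\text{if }\tau\ge C\gamma\ln(1/\gamma),$$
*and $n^*(\gamma,\tau)\le\gamma^{-O(1)}$ otherwise.*

*Proof.* Theorem 2 with $\epsilon=1/16$ and $\delta=1/4$ gives $\ln n^*=O(\tau/\gamma+\ln(1/\gamma))$. For large $C$ and $\tau\ge C\gamma\ln(1/\gamma)$, Theorem 1 with $\epsilon=1/8$ applies to $n=\lfloor e^{c\tau/\gamma}\rfloor$, which is therefore not sufficient. ∎

The kernel of Theorem 2 is a dot-product kernel. Within that family, the corollary also holds for the ordinary error $\mathcal E(h)$.

## 5 Conclusion

Measuring shortfalls from the average margin raises the dimension-free sample complexity on separable data from polynomial to $e^{\Theta(1/\gamma)}$. No fixed kernel prevents this, but lowering the reference level to an $O(\gamma\ln(1/\gamma))$ fraction of the average does.

These are worst-case results about exact minimizers. They are consistent with the bound and the experiments of Qian et al. [2022], and they do not cover early-stopped iterates of their alternating algorithm. It remains to treat kernels learned from the data, and to find the smallest hard dimension for general kernels.

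## Appendix A. Proof of Theorem 1

We derive optimality conditions, apply them to a family of ideal kernels, and then reduce every kernel to that family. Multiplying a kernel by a positive constant only reparametrizes $\nu$ and rescales the optimal classifiers, so we allow such rescaling below.

### A.1 Optimality conditions

For $a\in\mathbb R^n$, put $M=Qa$ and $\ell=\min_ia_i$. Call $a$ *admissible* for $Q$ if there are $s,\lambda\in[0,1]$ with $\max(\ell,\lambda)=1$ such that
$$U_i:=(1-s)a_i+sM_i\ge\lambda,\quad\text{with equality whenever }a_i>\ell,\tag{1}$$
$$s\,\overline{|M|}\le4/\tau.\tag{2}$$

**Lemma 1.** *If $Q$ is nonsingular and $h$ is $(\tau,\nu)$-optimal, then a positive multiple of $h$ has an admissible coefficient vector.*

*Proof.* Rescale $h$ so that $\overline M=1/\tau$, and let $\xi_i=(1-M_i)_+$. On this hyperplane, $M$ minimizes $\sum_i\xi_i^2$ subject to $M^\top Q^{-1}M\le(\tau\nu)^{-2}$. The gradients of these two functions are $-2\xi$ and $2a$.

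Suppose $\xi\ne0$. The Fritz John conditions give $s\in[0,1]$ and $\lambda_0\in\mathbb R$ with
$$(1-s)a_i=s\xi_i+\lambda_0\quad\text{for all }i.$$
Since $\overline M\ge1$, some $\xi_i$ vanishes. So $\xi$ is not constant, $s<1$, and $\lambda_0=(1-s)\ell$. We have $U_i=\lambda_0+s\max(1,M_i)$, which gives (1) with $\lambda=s+\lambda_0$.

Multiplying the displayed equation by $M_i$ and averaging yields
$$0\le(1-s)\overline{aM}=s\big(\bar\xi-\overline{\xi^2}\big)+\lambda_0/\tau\le s\big(\bar\xi-\bar\xi^{\,2}\big)+\lambda_0/\tau .$$
The inequality $t-t^2\le1/4$ gives $\lambda_0\ge-s/4$, so $\lambda\ge3s/4$. If $s=0$, then $\lambda=\tau\,\overline{aM}>0$. Thus $\lambda>0$ in either case. The inequality $t-t^2\le1-t$ gives $s\bar\xi\le s+\lambda_0/\tau\le\lambda/\tau$. Therefore
$$s\overline{|M|}\le s/\tau+2s\bar\xi\le4\lambda/\tau .$$

Now suppose $\xi=0$. By the tie-breaking rule, $M$ minimizes $M^\top Q^{-1}M$ on $\{M\ge\mathbf 1,\ \overline M=1/\tau\}$. This set is a single point if $\tau=1$. If $M_i>1$, we may transfer a little of $M_i$ to any other coordinate, so $a_i=\ell$. Hence (1) and $s\overline{|M|}\le4\lambda/\tau$ hold with $s=\lambda=1$.

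In both cases, divide $h$ and $\lambda$ by $\max(\ell,\lambda)$. ∎

We record two properties of admissible vectors. First, if $M_i=\mu+\sigma a_i$ with $\sigma\in[1/4,1]$, then (1) says that
$$a_i=g_\sigma(\mu):=\max\Big\{\ell,\ \frac{\lambda-s\mu}{1-s+s\sigma}\Big\}.\tag{3}$$
The function $g_\sigma$ is convex, nonincreasing and $4s$-Lipschitz, with $g_\sigma(0)\ge1$. Moreover, $g_1$ is $1$-Lipschitz and $g_1(0)=1$.

Second, admissibility is a closed condition on $(a,Q)$, and it excludes $a=0$. By (1) and $\ell\le1$,
$$a^\top U=\lambda\sum_ia_i+\ell\sum_i(U_i-\lambda)\le\lambda\sum_ia_i+\sum_iU_i .$$
If $Q\succeq I/5$, the left side is at least $\|a\|^2/5$, while the right side grows at most linearly in $\|a\|$. So admissible vectors are uniformly bounded over any bounded family of such matrices.

### A.2 Two hard distributions

**Lemma 2.** *Let $J\ge1$ be an integer and $0<\rho\le1/(6J)$. There are nodes $\alpha_1,\dots,\alpha_{J+1}\in[\rho,1/2]$ and weights $\omega_l\ge1/(2J+2)$ with sum $1$ such that every $F(u)=\sum_jf_ju^j$ with $\sum_{j\ge1}|f_j|\le B$ satisfies*
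$$|F(\rho)-F(-\rho)|\le24J\rho\sum_l\omega_l\big(|F(\alpha_l)|+|F(-\alpha_l)|\big)+4B2^{-J}.$$

*Proof.* Let $P$ be a polynomial of degree less than $J$. Let $\|P\|$ and $\|P\|_E$ be its maximum modulus on $[-1/2,1/2]$ and on $E=\{\rho\le|u|\le1/2\}$. For $|u|\le\rho$, Bernstein's inequality gives
$$|P'(u)|\le J\|P\|/\sqrt{1/4-u^2}\le3J\|P\|.$$
Hence $\|P\|\le\|P\|_E+3J\rho\|P\|$, so $\|P\|\le2\|P\|_E$ and $|P(\rho)-P(-\rho)|\le12J\rho\|P\|_E$.

Put $V(u)=(1,u,\dots,u^{J-1})$. By the separation theorem, $(V(\rho)-V(-\rho))/(12J\rho)$ lies in the convex hull of $\{\pm V(u):u\in E\}$. By Carathéodory's theorem, it is a convex combination of $J+1$ such vectors. Let the $\alpha_l$ be the absolute values of their arguments, and obtain $\omega$ by averaging their weights with the uniform weights.

Apply the Carathéodory representation to the terms of $F$ of degree less than $J$. The remainder is at most $B2^{-J}$ on $[-1/2,1/2]$, so it contributes at most $(2+12J\rho)B2^{-J}\le4B2^{-J}$. ∎

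**Parameters.** Let $m=\lceil8/\epsilon\rceil$ and $p=c_1m^{-6}$, where $c_1$ is a small absolute constant. We then take $c$ small and $n_0$ large in terms of $\epsilon$ and $p$. Set
$$\rho=3\gamma,\qquad J=\lceil2\log_2n\rceil,\qquad N=\lceil2n^2/\epsilon\rceil .$$
The upper bound on $n$ gives
$$J\rho\le12c\tau.\tag{4}$$

**Designs.** A *type* $z$ has coordinates $(u,v,r)$ and label $y=\operatorname{sgn}u$. A *design* is a list of types with probabilities $\pi_z$, where separate entries count as separate types. Each type consists of $N$ abstract points, which share its probability equally.

- *Design I.* For each $r\in[m]$, there is a *near pair* $(\pm\rho,0,r)$ with probabilities $(1-p)(1\pm r/m^2)/(2m)$. For each $r$ and $l$, there is a *far pair* $(\pm\alpha_l,0,r)$ with probability $p\omega_l/(2m)$ per type.
- *Design II.* For each $r\in[m]$, there is a near pair $(\pm\rho,\beta_r,0)$, where $\beta_r=pr/(40m)$, with probability $(1-p)/(2m)$ per type. There is also a *hub* $(\rho,1,0)$ of probability $p$.

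A sample is *typical* if no point is repeated and every type count satisfies $|n_z-n\pi_z|\le\frac12p\tau n\pi_z$. A repetition has probability at most $\epsilon/4$. There are $O(mJ)$ types, each of probability $\Omega(p/(mJ))$, and $\tau^2n\ge n^{1/3}$. By Chernoff's bound, the sample is typical with probability at least $1-\epsilon$.

Call a set of points *large* if, for all near pairs except at most one, it contains all unseen points of one of the two types. A large set has probability at least
$$\tfrac12(1-1/m)^2(1-p)-n/N\ge\tfrac12-\epsilon.\tag{5}$$

**Ideal kernels.** Define the PSD function
$$G(z,z')=\frac14+\frac{uu'+vv'}8+\frac14\mathbb I[r=r'\ne0]\in(0,3/4].$$
An *ideal kernel* is given by a series $k(t)=\sum_jk_jt^j$ with $k_j\ge0$ and a number $k_*\ge k(1)$. It equals $k(G(z,z'))$ on distinct points of types $z,z'$, and $k_*$ on the diagonal. Its diagonal excess acts as a ridge, an effect known for high-dimensional kernel matrices [El Karoui, 2010].

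Suppose that $k_*-k_0=1$ and the sample is typical. At unseen points of type $z$, the classifier equals
$$H(z)=\sum_iy_ia_i\,k(G(z,z_i)).$$
On the sample,
$$M_i=y_iH(z_i)+\sigma_ia_i,\qquad\sigma_i=k_*-k(G(z_i,z_i))\in[1/4,1].\tag{6}$$
In particular, $Q\succeq I/4$. By (3), admissible coefficients depend only on the type.

**Lemma 3.** *Let $k$ be nonconstant, $k_*-k_0=1$ and $\Sigma=k(1/2)-k_0$. Use Design I if $\Sigma\ge n^{-2}$, and Design II otherwise. For a typical sample and admissible $a$, let $H_r^\pm$ be the values of $H$ on the $r$-th near pair. Then no $t$ satisfies $H_r^-\le t\le H_r^+$ for two different $r$.*

*Proof for Design I.* Let $A=(\overline{a^2})^{1/2}$ and $\Delta=\max_r|H_r^+-H_r^-|$. Write $t_{rr'}=\frac14+\frac14\mathbb I[r=r']$.

**Step 1: the two types of a near pair have close values.** By (2) and (6),
$$\frac sn\sum_i|H(z_i)|\le4/\tau+A.\tag{7}$$
Fix $r$, and let $F(u)=\sum_iy_ia_ik(t_{rr_i}+uu_i/8)$, so that $F(u)=H(u,0,r)$. The absolute values of its nonconstant coefficients sum to at most $\sum_i|a_i|(k(1)-k_0)\le nA$. Each type $(\pm\alpha_l,0,r)$ occurs at least $np\omega_l/(4m)$ times. Lemma 2, (4) and (7) give
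$$s\Delta\le24J\rho\cdot\frac{4m}p\Big(\frac4\tau+A\Big)+\frac{4A}n\le p(1+A).\tag{8}$$

**Step 2: $A\le21$.** We have $U_i=\sigma_i'a_i+sy_iH(z_i)$, where $\sigma_i'=1-s+s\sigma_i\in[1/4,1]$. If $\ell\le0$, then (1) gives $a_iU_i\le\lambda a_i$. Hence $A^2/4\le\overline{aU}\le A$, and $A\le4$.

Suppose $\ell>0$. Split $H=H^{\rm e}+H^{\rm o}$ into its even and odd parts in $u$. Every term of the expansion
$$k(G(z,z'))=\sum_j(uu'/8)^j\,k^{(j)}(t_{rr'})/j!$$
is PSD, so $\sum_iy_ia_iH^{\rm e}(z_i)\ge0$. Since all $a_i$ are positive and $y=\operatorname{sgn}u$, the expansion also shows that $yH^{\rm o}(z)\ge0$ for every type.

Thus $U_i^{\rm e}:=\sigma_i'a_i+sy_iH^{\rm e}(z_i)\le U_i$. Using (1) and $\ell,\lambda\le1$, we get
$$A^2/4\le\overline{aU^{\rm e}}=\overline{(a-\ell)U^{\rm e}}+\ell\,\overline{U^{\rm e}}\le2A+\frac sn\Big|\sum_iy_iH^{\rm e}(z_i)\Big|.\tag{9}$$

Consider a pair with counts $n^\pm$, coefficients $a^\pm$ and values $H=e\pm o$, where $o\ge0$. It contributes $(n^+-n^-)e$ to the last sum.

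- For a near pair, $|n^+-n^-|\le\min n^\pm$ and $o\le\Delta$. Since $U_i\ge0$ at both types, $s|e|\le a^++a^-+so$. So the near pairs contribute at most $A+s\Delta$ to the last term of (9).
- For a far pair, $|n^+-n^-|\le\tau\min n^\pm$ and $|e|\le|e+o|+|e-o|$. By (7), the far pairs contribute at most $4+A$.

With (8), this gives $A^2/4\le5A+5$, so $A\le21$.

**Step 3: a common threshold forces close coefficient sums.** Let $\Gamma=k(1/2)-k(1/4)$, so that $\Gamma\ge\Sigma/2$. In the series for $k'(1/2+\rho)$, the terms with $j\le2J$ sum to at most $4Je^{4J\rho}\Sigma\le8J\Sigma$. For large $n_0$, the other terms sum to at most
$$\max_{j>2J}j(0.6)^{j-1}\le2^{-J}\le n^{-2}\le\Sigma .$$
Therefore $\rho k'(1/2+\rho)\le18J\rho\Gamma\le p\Gamma$.

Put $W_r=\sum_{i:r_i=r}y_ia_i$. The mean value theorem gives
$$\Big|H_r^\pm-k(1/4)\sum_iy_ia_i-\Gamma W_r\Big|\le nA\frac\rho{16}k'(1/2+\rho)\le2np\Gamma .$$
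Suppose that $t$ lies in both $[H_r^-,H_r^+]$ and $[H_{r'}^-,H_{r'}^+]$, with $r\ne r'$. Then
$$|W_r-W_{r'}|\le4np.\tag{10}$$

**Step 4: the class imbalances force different sums.** All near types have the same $\sigma_i$, and hence the same function $g$ in (3). Below, $O(\cdot)$ hides only absolute constants.

By (8) and Step 2, the coefficients on the $r$-th near pair are $g(\pm t)+O(p)$. They are also $O(\sqrt m)$, because each near type occurs $\Omega(n/m)$ times. There are at most $2pn$ far examples, which by Cauchy–Schwarz contribute $O(n\sqrt p)$ to $W_r$. Consequently,
$$\frac{W_r}n=\frac{1+r/m^2}{2m}\,g(t)-\frac{1-r/m^2}{2m}\,g(-t)+O(\sqrt p),$$
and likewise for $r'$. Convexity gives $g(t)+g(-t)\ge2g(0)\ge2$. So $|W_r-W_{r'}|/n\ge m^{-3}-O(\sqrt p)$, which contradicts (10) for small $c_1$.

*Proof for Design II.* Here $G\le1/2$, so $0\le k(G)-k_0<n^{-2}$. Put $b=k_0\sum_iy_ia_i$ and $\eta=\|a\|_\infty/n$. Then $|M_i-y_ib-a_i|\le\eta$, and (3) gives $|a_i-g_1(y_ib)|\le\eta$.

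Let $n_\pm\in[n/3,2n/3]$ be the class counts. If $b>0$, then $g_1(b)\le1\le g_1(-b)$, and $\sum_iy_ia_i>0$ gives
$$n_-g_1(-b)\le n_+g_1(b)+n\eta .$$
Hence $g_1(b)\ge1/2-3\eta$ and $g_1(-b)\le2+3\eta$. The case $b<0$ is symmetric, and $g_1(0)=1$. In all cases $1/2-4\eta\le a_i\le2+4\eta$. By the definition of $\eta$, this implies $a_i\in[1/3,3]$ for large $n_0$.

View $H$ as a function of $(u,v)\in[-\rho,\rho]\times[\beta_1,\beta_m]$. By (4), we may assume $\rho^2<p^2/(2880m)$. Then $\beta_1/2\ge2\rho^2$, so the hub has the largest argument $\frac14+(uu_i+vv_i)/8$ among all examples.

Let $D=D(u,v)>0$ be the value of $k'$ at that argument. Since $k'$ is nondecreasing and the hub occurs at least $np/2$ times,
$$8\,\partial_vH\ge Dn(p/6-3\beta_m)\ge Dnp/12,\qquad8\,|\partial_uH|\le3Dn\rho .$$
For $r<r'$, the derivative of $H$ along the segment from $(\rho,\beta_r)$ to $(-\rho,\beta_{r'})$ is therefore at least
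$$\frac{Dn}8\Big(\frac{p^2}{480m}-6\rho^2\Big)>0 .$$
Thus $H_r^+<H_{r'}^-$. ∎

### A.3 From arbitrary kernels to ideal kernels

The next lemma is a subsequence argument in the spirit of the spreading models of Brunel and Sucheston [1974].

**Lemma 4.** *Let $\mathcal K$ be a finite family of bounded PSD kernels on $\mathbb N^q$. There are numbers $c_{K,T}\ge0$, for $K\in\mathcal K$ and $T\subseteq[q]$, with the following property. For all $N'\ge1$ and $\eta>0$, there are sets $I_1,\dots,I_q\subset\mathbb N$ of size $N'$ such that*
$$\Big|K(f,f')-\sum_Tc_{K,T}\,\mathbb I[f\text{ and }f'\text{ agree on }T]\Big|\le\eta$$
*for all $K\in\mathcal K$ and $f,f'\in I_1\times\dots\times I_q$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Represent each $K$ by bounded feature vectors $\psi(f,i)$, where $f\in\mathbb N^{q-1}$ and $i\in\mathbb N$. A diagonal argument gives an infinite sequence of indices $i$ along which, for all $K,f,f'$:

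- $\psi(f,i)$ converges weakly to some $\psi_0(f)$;
- the residuals $\chi(f,i)=\psi(f,i)-\psi_0(f)$ satisfy $\langle\chi(f,i),\chi(f',i)\rangle\to K^1(f,f')$ for some $K^1$.

Let $K^0(f,f')=\langle\psi_0(f),\psi_0(f')\rangle$. Both $K^0$ and $K^1$ are bounded and PSD. Apply the induction hypothesis to all of them with accuracy $\eta/3$, obtaining a finite box.

The residuals converge weakly to zero. So we can choose $N'$ indices successively, each large enough, such that on this box and these indices
$$\big|K((f,i),(f',i'))-K^0(f,f')-\mathbb I[i=i']K^1(f,f')\big|\le\eta/3 .$$
Take $c_{K,T}=c_{K^0,T}$ and $c_{K,T\cup\{q\}}=c_{K^1,T}$ for $T\subseteq[q-1]$. ∎

Let $\mathcal P$ be the finite set of points of both designs. Let $\mathcal V\subset\ell_2$ be the countable set of normalized indicator vectors of nonempty finite sets.

**Lemma 5.** *For every kernel $\kappa$ on $\mathcal V$, there is a sequence of injective maps $\mathcal P\to\mathcal V$, each with $\gamma$-separable labeled image, whose kernel matrices converge to an ideal kernel. If $\kappa-\zeta$ is PSD, we can take $k_0\ge\zeta$.*

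*Proof.* Identify a word $f\in\mathbb N^q$ with $q^{-1/2}\sum_{j=1}^qe_{qf_j+j}\in\mathcal V$. Apply Lemma 4 with $N'=|\mathcal P|$ and $\eta=1/q$. The weights $c_T$ do not depend on $\eta$, so $\sum_Tc_T\le1$.

Call $T$ *small* if $|T|\le q^{1/4}$. Call a position *heavy* if the small sets containing it have total weight above $q^{-1/2}$. There are at most $q^{3/4}$ heavy positions.

We assign random words in $I_1\times\dots\times I_q$ to the points, independently across positions. At a heavy position, all points receive different letters. At any other position, we choose one of four rules uniformly:

1. Each point independently receives a letter "$+$" with probability $(1+u)/2$, and a letter "$-$" otherwise.
2. The same, with $v$ in place of $u$.
3. Distinct points share a letter exactly when $r=r'\ne0$.
4. All points receive different letters.

Two distinct points agree at such a position with probability $G=G(z,z')\le3/4$.

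Consider $\sum_Tc_T\mathbb I[\text{the two words agree on }T]$. Sets containing a heavy position contribute zero. Sets that are not small contribute at most $(3/4)^{q^{1/4}}$ in expectation. The remaining sets contribute a variable with mean $k^{[q]}(G):=\sum c_TG^{|T|}$ and variance at most
$$\sum_{T\cap T'\ne\emptyset}c_Tc_{T'}\le q^{1/4}q^{-1/2},$$
where both sums range over those remaining sets. Hence the kernel value minus $k^{[q]}(G)$ tends to zero in probability. Diagonal values are within $1/q$ of the total weight $k_*^{[q]}:=\sum_{T\subseteq[q]}c_T\ge k^{[q]}(1)$.

At each position using rule 1, take the basis vector of "$+$" minus that of "$-$". Let $w$ be the normalized sum of these differences. By the law of large numbers, the image $x$ of each point satisfies $\langle w,x\rangle\to u/\sqrt8$ in probability. Since $|u|\ge3\gamma$, the image is $\gamma$-separable with probability tending to one. Rule 4 makes the map injective with probability tending to one.

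Fix realizations with these properties and vanishing errors. Pass to a subsequence along which $k_*^{[q]}$ and each coefficient of $k^{[q]}$ converge. Then $k^{[q]}\to k$ on $[0,3/4]$, and $k(1)\le k_*$ by Fatou's lemma. For the last claim, apply the result to $\kappa-\zeta$ and add $\zeta$ back. ∎

### A.4 Completing the proof

**Dot-product kernels.** Map a point of type $(u,v,r)$ to
$$\big(\tfrac12,\ u/\sqrt8,\ v/\sqrt8,\ \tfrac12e_r\big),\qquad e_0=0,$$
and add one coordinate private to that point to make its norm $1$. This takes $O(mJN)=O_\epsilon(n^2\ln n)$ dimensions. The image is $\gamma$-separable, and distinct points have inner product $G$. So the kernel is ideal, with $k_*=k(1)$.

If $k$ is constant, then so is $h$. Otherwise, rescale the kernel and apply Lemmas 1 and 3. In both cases, on a typical sample the set $\{y(h(x)-t)\le0\}$ is large for every $t$, and (5) applies.

**General kernels.** Suppose there are counterexample kernels in arbitrarily large dimensions. We may assume that all or none of them have a bias term. Viewing $\mathbb R^d$ inside $\ell_2$, pass to a subsequence that converges pointwise on $\mathcal V\times\mathcal V$, and apply Lemma 5 to the limit.

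A diagonal choice gives counterexamples $\kappa_q$ and $\gamma$-separable embeddings of $\mathcal P$ whose kernel matrices converge to an ideal kernel $(k,k_*)$. In the bias case, $k_0>0$. If $k$ is nonconstant, use the design that Lemma 3 assigns to its rescaling. Otherwise use Design II.

Samples are typical with probability at least $1-\epsilon$. So for each $q$, some typical sample has an optimal classifier $h_q$ violating (a) or (b). There are finitely many samples, so we may assume the sample is the same for all $q$.

*Case $k_*=k_0$.* All distances between feature vectors tend to zero. Since $\|h_q\|=1$, the oscillation of $h_q$ on $\mathcal P$ tends to zero. For large $q$ and every $t$, the set in (a) then contains a whole class, and is large. If also $\nu\ge\zeta$, then $|h_q|\ge\zeta$ at some training point. So $h_q$ eventually has constant sign, which gives (b). This is a contradiction.

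*Case $k_*>k_0$.* Divide all kernels by $k_*-k_0$, leaving the functions $h_q$ unchanged. The matrices $Q_q$ converge to $Q\succeq I/4$. For large $q$, Lemma 1 gives admissible coefficient vectors for positive multiples of $h_q$. By Section A.1, a subsequence converges to an admissible $a\ne0$ for $Q$. Since $a^\top Qa>0$, we have $h_q\to CH$ on unseen points for some $C>0$.

If $k$ is nonconstant, Lemma 3 gives
$$\max(H_r^-,H_{r'}^-)>\min(H_r^+,H_{r'}^+)\quad\text{for all }r\ne r'.$$
These finitely many strict inequalities survive small perturbations. So for large $q$ and every $t$, at most one near pair has an unseen point with $y(h_q-t)>0$ in each of its types. The set $\{y(h_q-t)\le0\}$ is therefore large, which gives both (a) and (b).

If $k$ is constant, then $H\equiv b=k_0\sum_iy_ia_i$, and (a) follows from vanishing oscillation on unseen points. In the bias case, $b\ne0$. Indeed, $b=0$ would give $a_i=g_1(0)=1$ for all $i$, whereas $k_0>0$ and a typical sample of Design II has $\sum_iy_i\ge np/2$. Thus $h_q$ eventually has constant sign on unseen points, which gives (b).

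Every case contradicts the choice of $h_q$. ∎

## Appendix B. Proof of Theorem 2

Let $T_L$ be the Chebyshev polynomial of odd degree $L$, so that $|T_L(t)|=|\sin(L\arcsin t)|$. Define
$$P(u)=\frac1Z\int_0^u\frac{T_L(t)^2}{t^2}\,dt,$$
with $Z$ chosen so that $P(1)=1$. This is an odd increasing polynomial of degree $2L-1$.

The integrand is at most $\min(L^2,t^{-2})$ on $(0,1]$, and at least $2L^2/5$ on $(0,1/L]$. Hence $2L/5\le Z\le2L$, and
$$P(\gamma)\ge\frac{\min(L\gamma,1)}5,\qquad1-P(\gamma)\le\frac5{2L\gamma}.$$
Using the first bound when $\tau\le1/5$ and the second otherwise, we get $P(\gamma)\ge(1-\epsilon)\tau$. So if $w$ is a unit separator, all margins of $f(x)=P(\langle w,x\rangle)$ lie in $[(1-\epsilon)\tau,1]$. It follows that $R_\tau(f)\le\epsilon^2$.

By the Chebyshev recurrence, the absolute values of the coefficients of $T_L$ sum to at most $3^L$. Since $Z\ge1$, the coefficients $P_j$ of $P$ satisfy $\sum_j|P_j|\le9^L$. The kernel equals $\sum_j2^{-j-1}\langle x,x'\rangle^j$, so
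$$\|f\|^2\le\sum_j2^{j+1}P_j^2\le18^{2L}.$$
Projecting $f$ onto the span of the training features preserves its margins and does not increase its norm. After normalization, its average margin is at least $\nu$. The feasible set is thus nonempty and compact, and an optimal $h$ has $R_\tau(h)\le\epsilon^2$.

Let $\phi(t)=\min\{1,(1-t/(\tau\nu))_+\}$. Since $\hat\theta_h\ge\nu$, Cauchy–Schwarz gives $\overline{\phi(M)}\le\sqrt{R_\tau(h)}\le\epsilon$.

The function $\phi$ takes values in $[0,1]$ and is $1/(\tau\nu)$-Lipschitz. The standard Rademacher bound [Bartlett and Mendelson, 2002; Mohri et al., 2018] therefore gives, with probability at least $1-\delta$ and for all $\|h\|\le1$,
$$E_{\mathcal D}[\phi(yh(x))]\le\overline{\phi(M)}+\frac2{\tau\nu\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$
The theorem follows from $\mathbb I[t\le\tau\nu/2]\le2\phi(t)$. ∎
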